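# Minimum Power for Caching Correlated Contents over a Gaussian Broadcast Channel: Exact Results for Separated Gains or Two Users

Claude

*Autonomous unpublished manuscript*

**Abstract.** A server delivers $N$ correlated files to $K$ users with equal caches over a Gaussian broadcast channel (BC). Each subset of files shares an independent subfile, whose rate depends only on the size of the subset. An explicit lower bound on the transmit power is derived for arbitrary cache placement. It is never smaller than the bound that Yang, Hassanzadeh, Gündüz and Erkip obtained for uncoded placement. A scheme based on successive parity caching attains it under an explicit condition on the channel gains. This gives the exact memory-power function, for any $N$, $K$ and subfile rates, at all cache capacities when the gains are sufficiently separated, and on an initial interval of cache capacities whenever the gains are distinct. On that interval, the optimum under uncoded placement is also found. For two users, the memory-power function is determined for all gains and cache capacities.

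## I. Introduction

Receiver caches that are filled before the demands are known can relieve a network at its busiest hours, and coding makes the cache of one user useful to the others [3]. On a wireless channel, this benefit can be measured in transmit power [4]. Overlaps among the files offer a further saving.

Yang, Hassanzadeh, Gündüz and Erkip [1] studied both effects on a Gaussian BC, using the correlation model of [6]. They gave lower and upper bounds on the minimum power under uncoded placement. The journal version [2] adds a coded placement scheme for small caches, in which the cache contents of weak users are forwarded to stronger users. Its power can meet their lower bound, but this does not establish optimality, because the bound assumes uncoded placement. For an error-free link, correlated files are treated in [7] under uncoded placement, and in [8] for two users and three files. For independent files, [5] bounds the capacity-memory trade-off of degraded BCs under arbitrary placement, with matching bounds for certain cache assignments, such as a small cache at the weakest user only. The two-user Gaussian BC with uncoded placement is solved in [9].

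In this paper, we remove the restriction on the placement from the model of [1] and prove the following.

1. A lower bound holds for all parameters and all placements, and is at least as large as that of [1], [2] (Theorem 1).
2. This bound is the exact minimum power under an explicit condition (Theorem 2). The condition holds at every cache capacity if the gains are sufficiently separated, and at small capacities if they are merely distinct (Corollary 1).
3. For distinct gains and small caches, the optimum under uncoded placement is also determined. Apart from degenerate cases, it is strictly worse (Theorem 3).
4. For $K=2$, the minimum power is determined without any condition on the gains (Theorem 4).

For $K\ge3$, the problem remains open when our condition fails, and we do not claim that our scheme improves on that of [1] in that case.

Several ingredients come from earlier work. The converse starts from the chain of conditional entropies used in [5], [4], [2], and from Bergmans' entropy power argument [14]. Averaging over demands with Han-type inequalities follows [10], [11]. The delivery uses piggyback superposition coding [5], [2], a form of Tuncel's coding [12]. Parities are cached in [13], [8], [2]. The main new step is a recursion that minimizes all the partial sums of the conditional entropies at once, over all placements, together with a placement that realizes it.

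*Notations:* $[k]=\{1,\dots,k\}$, $[x]^+=\max\{x,0\}$, and $\binom ab=0$ for $a<b$. Logarithms are in base 2. All entropies and mutual informations are divided by the blocklength $n$. Rounding errors of order $1/n$ in the rates are suppressed.

## II. System Model

The library $\mathbf W$ consists of independent uniform subfiles $\overline W_{\mathcal S}$, $\emptyset\neq\mathcal S\subseteq[N]$, of $nR_{|\mathcal S|}$ bits each. File $i$ is $W_i=\{\overline W_{\mathcal S}:i\in\mathcal S\}$. The subfiles with $|\mathcal S|=\ell$ form sublibrary $L_\ell$. Define

$$
\Lambda=\sum_{\ell=1}^N\binom N\ell R_\ell,\qquad r_k=\sum_{\ell=1}^N\binom{N-k}{\ell-1}R_\ell,\qquad J=\min\{N,K\}.
$$

Thus $\Lambda>0$ is the rate of the library, and $r_k$ is the rate of one file given $k-1$ others. The sequence $r_k$ is nonincreasing.

User $k$ stores an arbitrary function $Z_k$ of $\mathbf W$ of at most $nM$ bits. The demands $\mathbf d\in[N]^K$ are then revealed to all parties, and the server sends $X^n(\mathbf W,\mathbf d)$ with $\frac1n\sum_iX_i^2\le P$. User $k$ has gain $h_k$ and unit-variance Gaussian noise, where $0<h_1^2\le\dots\le h_K^2$. After dividing by $h_k$, its output $Y_k$ is $X^n$ plus white Gaussian noise of variance $\nu_k=1/h_k^2$. We set $\nu_{K+1}=0$.

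User $k$ must recover $W_{d_k}$ from $(Y_k,Z_k)$. The *memory-power function* $P^*(M)$ is the infimum of the powers for which the error probability can be made to vanish, as $n\to\infty$, for all users and demands. We write $P^*_{\rm u}(M)$ for the same quantity when each cache must be a fixed subset of the library bits, as in [1].

For a rate vector, padded with zeros to length $K$ if necessary, let

$$
\Phi(\rho_1,\dots,\rho_K)=\sum_{k=1}^K\nu_k(2^{2\rho_k}-1)\prod_{j<k}2^{2\rho_j}
=\sum_{k=1}^K(\nu_k-\nu_{k+1})\big(2^{2(\rho_1+\dots+\rho_k)}-1\big). \tag{1}
$$

Equivalently, $\Phi=Q_1$, where

$$
Q_{K+1}=0,\qquad \nu_k+Q_k=2^{2\rho_k}(\nu_k+Q_{k+1}). \tag{2}
$$

As a function of the partial sums $\rho_1+\dots+\rho_k$, $\Phi$ is convex, nondecreasing in each of them, and strictly increasing in the last. The lower bound of [1], [2] reads

$$
P^*_{\rm u}(M)\ge P_0(M)\triangleq\Phi\big([r_1-M]^+,\dots,[r_J-M]^+\big). \tag{3}
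$$

We use the form in [2, Theorem 1], since the product printed in [1] contains extra factors $1/h_j^2$.

All our schemes rely on the following standard form of superposition coding with side information (cf. [12], [5]).

**Proposition 1.** *Let $C_1,\dots,C_\kappa$ be functions of $\mathbf W$, and let $P>Q_1\ge\dots\ge Q_{\kappa+1}=0$. Consider a user with noise variance $\nu$ and cache $Z$ that wants $C_1,\dots,C_i$. Suppose that, for each $j\le i$, fixing $(Z,C_1,\dots,C_{j-1})$ leaves at most $2^{n\gamma_j+o(n)}$ possible values of $(C_j,\dots,C_i)$, where*

$$
\gamma_j\le\frac12\log\frac{\nu+Q_j}{\nu+Q_{i+1}}. \tag{4}
$$

*Then a single code of power $P$ serves any fixed number of such users with vanishing error probability.*

*Proof.* Replace $Q_j$ by $Q_j+\epsilon^j$ for $j\le\kappa$. For small $\epsilon>0$, all the inequalities become strict. For every $j$ and every value of $(C_1,\dots,C_j)$, draw an independent codeword with i.i.d. $\mathcal N(0,Q_j-Q_{j+1})$ entries. Send the sum of the $\kappa$ selected codewords, or zero if this sum violates the power constraint, an event of vanishing probability.

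The user looks for the unique value of $(C_1,\dots,C_i)$ that is consistent with $Z$ and whose codewords are jointly typical with its output. The true value passes with probability tending to one. If a candidate first differs from the true value at index $j$, its codewords $j,\dots,i$ are independent of the output and of the earlier codewords. It therefore passes with probability at most $2^{-n(I_j-\delta)}$, where $I_j$ is the right side of (4) and $\delta>0$ is arbitrarily small. A union bound over candidates and users shows that a good codebook exists. ∎

## III. Main Results

For $m\in[N]$ and real $u$, define

$$
\varphi_m(u)=\frac1m\sum_{j=0}^{m-1}\Big[u-\sum_{\ell=1}^{j}\binom m\ell R_\ell\Big]^+. \tag{5}
$$

This function is convex, nondecreasing and 1-Lipschitz. It vanishes for $u\le0$. For $u\ge0$, it is strictly increasing and at least $u/m$. Starting from $s_0=0$, set

$$
u_k=[\Lambda-kM-s_{k-1}]^+,\qquad \rho_k=\varphi_{N-k+1}(u_k),\qquad s_k=s_{k-1}+\rho_k,\qquad k\in[J]. \tag{6}
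$$

These rates do not depend on the channel. The positive ones are $\rho_1,\dots,\rho_\kappa$, for some $\kappa\le J$. For independent files, $\rho_k=\big[R_1-M\sum_{i\le k}\frac1{N-i+1}\big]^+$.

The recursion distributes $u_k$ over the sublibraries, filling the least common ones first. Put $x_{0,\ell}=R_\ell$. For $k\in[J]$ and $m=N-k+1$, put $x_{k,\ell}=0$ for $\ell>m$, and

$$
x_{k,\ell}=\min\Big\{R_\ell,\ \binom m\ell^{-1}\Big[u_k-\sum_{j=1}^{\ell-1}\binom mjR_j\Big]^+\Big\},\qquad \ell\le m. \tag{7}
$$

**Lemma 1.** *For $k\in[J]$, we have $x_{k,\ell}\le x_{k-1,\ell}$ and*

$$
u_k=\sum_\ell\binom{N-k+1}{\ell}x_{k,\ell},\quad
\rho_k=\sum_\ell\binom{N-k}{\ell-1}x_{k,\ell},\quad
u_k-\rho_k=\sum_\ell\binom{N-k}{\ell}x_{k,\ell}. \tag{8}
$$

*If $k\le\kappa$, then $\sum_\ell\binom{N-k+1}{\ell}(x_{k-1,\ell}-x_{k,\ell})=M$. Moreover, for $k\in[J]$,*

$$
s_k\ge r_1+\dots+r_k-kM,\qquad r_k-kM\le\rho_k\le r_k. \tag{9}
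$$

*Proof.* We use induction on $k$. Let $v=\sum_\ell\binom m\ell x_{k-1,\ell}$. Then $v=\Lambda$ if $k=1$, and $v=u_{k-1}-\rho_{k-1}$ otherwise. In both cases, (6) gives $u_k=[v-M]^+$.

The vector $(x_{k-1,\ell})_{\ell\le m}$ consists of full entries $R_\ell$, then at most one partial entry, then zeros. It is therefore the output of rule (7) with $v$ in place of $u_k$. The rule is monotone and $u_k\le v$. This gives $x_{k,\ell}\le x_{k-1,\ell}$, the first identity in (8), and the claim for $k\le\kappa$.

The $j$th term of (5) at $u_k$ equals $\sum_{\ell>j}\binom m\ell x_{k,\ell}$. Hence $\rho_k=\sum_\ell\frac\ell m\binom m\ell x_{k,\ell}$, which is the second identity. Pascal's rule gives the third.

Finally, $x_{k,\ell}\le R_\ell$ gives $\rho_k\le r_k$ and $\Lambda-kM-s_k\le u_k-\rho_k\le\Lambda-\sum_{j\le k}r_j$. These imply (9). ∎

### A. Lower Bound on $P^*(M)$

**Theorem 1.** *For all $N$, $K$, subfile rates, gains and $M\ge0$, and with arbitrary placement,*

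$$
P^*(M)\ge P_{LB}(M)\triangleq\Phi(\rho_1,\dots,\rho_J)\ge P_0(M).
$$

The proof is in Appendix A.

### B. Upper Bound and Exact Value of $P^*(M)$

For $k\in[\kappa]$, define

$$
\eta_k=\sum_\ell\Big[\binom{N-k+1}{\ell}-\binom{N-J}{\ell}\Big](x_{k-1,\ell}-x_{k,\ell}),\qquad
\tau_k=\eta_k\min\Big\{1,\frac{u_k-\rho_k}{M}\Big\},
$$

except that $\tau_k=0$ if $k=K$ or $M=0$. In our scheme, $\tau_k$ is the extra rate that the users after $k$ decode in layer $k$. Since $\eta_k\le M$ and $u_k\le(N-k+1)\rho_k$,

$$
\tau_k\le\min\{M,(N-k)\rho_k\}. \tag{10}
$$

**Theorem 2.** *For all parameters, $P^*(M)\le\hat Q_1$, where $\hat Q_{\kappa+1}=0$ and*

$$
\hat Q_k=\max\Big\{2^{2\rho_k}(\nu_k+\hat Q_{k+1})-\nu_k,\ \ 2^{2(\rho_k+\tau_k)}(\nu_{k+1}+\hat Q_{k+1})-\nu_{k+1}\Big\}. \tag{11}
$$

*Let $Q_k$ be given by (2) with the rates (6). If*

$$
(\nu_k-\nu_{k+1})(1-2^{-2\rho_k})\ge(2^{2\tau_k}-1)(\nu_{k+1}+Q_{k+1})\quad\text{for all }k\in[\kappa], \tag{12}
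$$

*then $P^*(M)=P_{LB}(M)$.*

**Corollary 1.** *The equality $P^*(M)=P_{LB}(M)$ holds in both of the following cases.*

*(i) It holds for every $M\ge0$ if*

$$
\frac{h_{k+1}^2}{h_k^2}\ge1+(N-k)\,2^{2(r_k+\dots+r_J)}\quad\text{for all }k<J.
$$

*(ii) It holds at $M$ if, for all $k<J$ with $r_k>0$, we have $kM<r_k$ and*

$$
\Big(\frac{h_{k+1}^2}{h_k^2}-1\Big)\big(1-2^{-2(r_k-kM)}\big)\ge(2^{2M}-1)\,2^{2(r_{k+1}+\dots+r_J)}.
$$

*If $h_1^2<\dots<h_J^2$, condition (ii) is satisfied on an interval $[0,M_0]$ with $M_0>0$.*

Both statements are proved in Section IV. The conditions of the corollary are conservative, and Section V gives examples where (12) holds with much smaller gain ratios.

### C. Uncoded Placement

Let $P_{\rm u}(M)$ be the minimum of $\Phi(\rho'_1,\dots,\rho'_J)$, where $\rho'_k=\sum_\ell\binom{N-k}{\ell-1}x'_{k,\ell}$, subject to

$$
R_\ell=x'_{0,\ell}\ge\dots\ge x'_{J,\ell}\ge0,\qquad \sum_\ell\binom N\ell(x'_{k-1,\ell}-x'_{k,\ell})\le M,\quad k\in[J]. \tag{13}
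$$

**Theorem 3.** *For all parameters, $P^*_{\rm u}(M)\ge P_{\rm u}(M)\ge P_{LB}(M)$. The first inequality is an equality under condition (ii) of Corollary 1. The second is strict if $M>0$ and $\kappa\ge2$.*

The proof is in Appendix B. In particular, uncoded placement is strictly suboptimal whenever (12) holds with $M>0$ and $\kappa\ge2$.

### D. Two Users with Arbitrary Gains

Let $K=2$ and $N\ge2$. For sublibrary $L_\ell$, put $\Lambda_\ell=\binom N\ell R_\ell$, $p=p_\ell=\ell/N$ and $q=q_\ell=\ell/(N-1)$. Consider six caching modes, with the following vectors.

| Mode | $M_1$ | $M_2$ | $a_1$ | $a_2$ | $b$ |
|---|---|---|---|---|---|
| Not cached | $0$ | $0$ | $p$ | $p$ | $(1-p)q$ |
| Uncoded at user 1 | $1$ | $0$ | $0$ | $p$ | $0$ |
| Uncoded at user 2 | $0$ | $1$ | $p$ | $0$ | $0$ |
| Uncoded at both | $1$ | $1$ | $0$ | $0$ | $0$ |
| Parity at user 1 | $1-p$ | $0$ | $p$ | $p$ | $0$ |
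| Parity at user 2 | $0$ | $1-p$ | $p$ | $p$ | $0$ |

Let $\mathcal P_\ell$ be the convex hull of these vectors, and let $\mathcal P=\sum_\ell\Lambda_\ell\mathcal P_\ell$ be the weighted Minkowski sum.

**Theorem 4.** *For $K=2$, $N\ge2$, and all subfile rates, gains and $M\ge0$,*

$$
P^*(M)=\min_{\substack{(M_1,M_2,a_1,a_2,b)\in\mathcal P\\ M_1,M_2\le M}}\ \max\big\{\Phi(a_1,b),\ \nu_2(2^{2(a_2+b)}-1)\big\}. \tag{14}
$$

The proof is in Appendix C.

*Remark 1.* Some condition on the gains is necessary for $P^*=P_{LB}$. Take two users with equal gains and $N\ge3$ independent files. Every mode satisfies $\frac{a_1+a_2}2+b+\frac3{2N}(M_1+M_2)\ge\frac2N$. Hence $\max_i a_i+b\ge2R_1-3M/N$ in (14), in agreement with [16]. If $M>0$ and $\rho_2>0$, this exceeds $s_2=2R_1-\frac{2M}N-\frac M{N-1}$, so $P^*(M)>P_{LB}(M)$.

## IV. Successive Parity Caching and Superposition Coding

The cache of user $k$ is designed to become useful once $k-1$ files are known, whichever files they are. User $k$ learns those files from the first $k-1$ layers. The content that its cache then reveals is placed in layer $k$, for the benefit of the stronger users.

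### A. Motivating Example

Let $N=K=3$ and $(R_1,R_2,R_3)=(2M,0,M)$.

**Placement phase:** Split $\overline W_{\{i\}}$ into parts $E_i$, $F_i$, $G_i$ of rates $M/2$, $M$, $M/2$, and set

$$
Z_1=\overline W_{\{1,2,3\}},\qquad Z_2=(E_1\oplus E_2,\ E_2\oplus E_3),\qquad Z_3=F_1\oplus F_2\oplus F_3.
$$

**Delivery phase:** For $\mathbf d=(1,2,3)$, the three layers carry

$$
(E_1,F_1,G_1;\ \overline W_{\{1,2,3\}}),\qquad (F_2,G_2;\ E_2,E_3),\qquad (G_3;\ F_3).
$$

From its cache and the earlier layers, user $k$ can compute the part of layer $k$ after the semicolon. The users therefore decode their own layers at rates $2M$, $3M/2$ and $M/2$, which are the rates in (6). A user must decode each earlier layer at a rate that is higher by $M$. This costs no power if its channel is sufficiently better.

### B. Proposed Scheme and Proof of Theorem 2

If $\kappa=0$, then $M\ge\Lambda$ and $P^*(M)=0$. Assume $\kappa\ge1$.

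Take one segment of a common length from each subfile in $L_\ell$, and view the segments as strings over $\mathrm{GF}(2^N)$. Their *type-$i$ parity* is obtained by multiplying them, symbol by symbol, by a $\binom{N-i}{\ell}\times\binom N\ell$ Vandermonde matrix with distinct nodes. Any $\binom{N-i}\ell$ columns of this matrix are independent, and any $i$ files miss exactly $\binom{N-i}\ell$ subfiles of $L_\ell$. This gives the property that we need:

> A type-$i$ parity, together with the segments contained in any $i$ distinct files, determines all the segments.

Segment lengths are rounded down to multiples of $N$ bits. The $O(1)$ leftover bits of the library are added to the first message, which does not affect any rate.

#### 1) Placement Phase

Divide each subfile of $L_\ell$ into $\kappa+1$ segments. Segment $k\le\kappa$ has rate $x_{k-1,\ell}-x_{k,\ell}$, and segment $\kappa+1$ has rate $x_{\kappa,\ell}$. User $k\le\kappa$ stores the type-$(k-1)$ parity of segment $k$ in every sublibrary. By Lemma 1, this has rate $M$.

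Suppose that $\kappa<K$. Then $u_\kappa-\rho_\kappa\le M$: either $\kappa<J$ and $u_{\kappa+1}=0$, or $\kappa=N$ and $u_\kappa=\rho_\kappa$. Write $u_\kappa-\rho_\kappa=\theta M$ with $\theta\in[0,1]$. In every sublibrary, each user $k>\kappa$ stores

- the type-$\kappa$ parity of segment $\kappa+1$, of total rate $\theta M$ by (8);
- the type-$(\kappa-1)$ parity of a fixed fraction $1-\theta$ of segment $\kappa$, of total rate $(1-\theta)M$.

In this case $\tau_\kappa=\theta\eta_\kappa$. For $k<\kappa$ we always have $\tau_k=\eta_k$, because $u_{k+1}>0$.

#### 2) Delivery Phase

List the distinct requested files in order of first appearance in $\mathbf d$, and extend the list to $J$ distinct indices $\pi_1,\dots,\pi_J$. Then $d_k\in\{\pi_1,\dots,\pi_{\min\{k,J\}}\}$, also when demands are repeated. Let $f(\mathcal S)=\min\{j:\pi_j\in\mathcal S\}$, with $\min\emptyset=\infty$. For $k\in[\kappa]$, layer $k$ carries $C_k=(A_k,B_k)$, where

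- $A_k$ consists of segments $k+1,\dots,\kappa+1$ of the subfiles with $f(\mathcal S)=k$;
- $B_k$ consists of segment $k$ of the subfiles with $k\le f(\mathcal S)\le J$.

In $L_\ell$, these two families contain $\binom{N-k}{\ell-1}$ and $\binom{N-k+1}\ell-\binom{N-J}\ell$ subfiles, respectively. Hence $A_k$ has rate $\rho_k$ and $B_k$ has rate $\eta_k$. A subfile with $f(\mathcal S)=j\le\kappa$ is contained in $B_1,\dots,B_j,A_j$. Thus $C_1,\dots,C_k$ determine $W_{\pi_1},\dots,W_{\pi_k}$.

We apply Proposition 1 with the powers $\hat Q_k$. The ratio $(\nu+\hat Q_i)/(\nu+\hat Q_{i+1})$ is nonincreasing in $\nu$, so (11) gives

$$
\rho_i\le\frac12\log\frac{\nu_i+\hat Q_i}{\nu_i+\hat Q_{i+1}},\qquad
\rho_i+\tau_i\le\frac12\log\frac{\nu_k+\hat Q_i}{\nu_k+\hat Q_{i+1}}\quad(i<k\le K). \tag{15}
$$

*A user $k\le\kappa$* decodes $C_1,\dots,C_k$, which contain its file. By the parity property, $B_k$ is a function of $(Z_k,C_1,\dots,C_{k-1})$. We may therefore take $\gamma_j=\rho_k+\sum_{i=j}^{k-1}(\rho_i+\tau_i)$. Summing (15) gives (4).

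*A user $k>\kappa$* decodes $C_1,\dots,C_\kappa$. Its cache and $C_1,\dots,C_{\kappa-1}$ determine a fraction $1-\theta$ of $B_\kappa$. We may take $\gamma_j=\sum_{i=j}^{\kappa}(\rho_i+\tau_i)$, and (15) again gives (4). The user now knows $\kappa$ files, so its type-$\kappa$ parities reveal segment $\kappa+1$ of every subfile. Any subfile of $W_{d_k}$ outside those files has $\kappa<f(\mathcal S)\le J$, and its first $\kappa$ segments are in $B_1,\dots,B_\kappa$. The user thus recovers $W_{d_k}$.

This proves $P^*(M)\le\hat Q_1$. When $\hat Q_{k+1}=Q_{k+1}$, rearranging shows that (12) says exactly that the first term in (11) is at least the second. Under (12), backward induction gives $\hat Q_1=Q_1=P_{LB}(M)$, and Theorem 1 gives equality. ∎

### C. Proof of Corollary 1

Condition (12) is automatic for $k=J$, since $\tau_K=0$ by definition and $\tau_N=0$ by (10). Let $k<J$ and $k\le\kappa$. From (2), $\nu_{k+1}+Q_{k+1}\le\nu_{k+1}2^{2(s_J-s_k)}$. It is therefore enough to show that

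$$
\frac{h_{k+1}^2}{h_k^2}-1\ge\frac{2^{2\tau_k}-1}{1-2^{-2\rho_k}}\,2^{2(s_J-s_k)}. \tag{16}
$$

For (i), use (10) and the inequality $1-y^t\le t(1-y)$, valid for $t\ge1$ and $y\in[0,1]$. They give

$$
2^{2\tau_k}-1\le2^{2\tau_k}(N-k)(1-2^{-2\rho_k}).
$$

The messages $B_k,A_{k+1},\dots,A_\kappa$ are disjoint parts of the subfiles with $k\le f(\mathcal S)\le J$. Hence $\tau_k+s_J-s_k\le r_k+\dots+r_J$, and (16) follows.

For (ii), note that $r_k\ge\rho_k>0$. Then (16) follows from $\tau_k\le M$ and (9). If the first $J$ gains are distinct, the inequalities in (ii) are strict at $M=0$, so they persist for small $M$. ∎

## V. Numerical Results

We use the first library considered in [1, Section V]: $N=K=5$, $M=0.5$, $R_1+R_5=1$ and $R_2=R_3=R_4=0$. Channel A is the one in [1], with $\nu_k=2-0.2(k-1)$. Channel B has $h_k^2=7^{k-1}$, or about 8.5 dB between adjacent users. In every row below, $\rho_5=0$.

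| $R_5$ | $(\rho_1,\rho_2,\rho_3,\rho_4)$ | A: $P_0$ | A: $P_{LB}$ | B: $P_0$ | B: $P_{LB}=P^*$ |
|---|---|---|---|---|---|
| 0 | (0.900, 0.775, 0.608, 0.358) | 42.40 | 60.00 | 1.40 | 3.76 |
| 0.25 | (0.700, 0.575, 0.408, 0.158) | 10.50 | 19.75 | 1.15 | 2.20 |
| 0.50 | (0.500, 0.375, 0.208, 0) | 2.00 | 6.26 | 1.00 | 1.22 |
| 0.75 | (0.500, 0.125, 0, 0) | 2.00 | 2.68 | 1.00 | 1.05 |

On channel A, condition (12) fails and $P_{LB}$ is only a lower bound. At $R_5=0.5$, it is more than three times the bound (3), although it covers a larger class of placements. On channel B, condition (12) holds in all four rows, so the last column is the exact minimum power.

## VI. Conclusions

We have derived a lower bound on the power needed to deliver correlated contents over a cache-aided Gaussian BC under arbitrary placement. Successive parity caching attains it at all cache capacities when the gains are sufficiently separated, and at small capacities when they are distinct. In these regimes, it is optimal for user $k$ to spend its cache on the most common content that remains after $k-1$ files and caches are known. The two-user problem has been solved for all gains. For more users, the case of equal gains contains the classical caching problem with coded placement, which we do not resolve.

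## Appendix A: Proof of Theorem 1

Fix a reliable sequence of codes of power $P$. For distinct $d_1,\dots,d_J$, with any remaining demands arbitrary, let

$$
\rho_k(\mathbf d)=H(W_{d_k}\mid W_{d_1},\dots,W_{d_{k-1}},Z_1,\dots,Z_k).
$$

Let $\bar\rho_k$ be its average over all ordered $J$-tuples of distinct files, and let $\bar s_k=\bar\rho_1+\dots+\bar\rho_k$. The first lemma is essentially known [5], [4], [2], and we include its proof for completeness.

**Lemma 2.** $P\ge\Phi(\bar\rho_1,\dots,\bar\rho_J)-o(1)$.

*Proof.* Fix $\mathbf d$. Put $U_k=(W_{d_1},\dots,W_{d_k},Z_1,\dots,Z_k)$ and $\mathsf e(Y|U)=2^{2h(Y|U)}/(2\pi e)$. Fano's inequality gives, with $\epsilon_n\to0$,

$$
\rho_k(\mathbf d)-\epsilon_n\le I(W_{d_k};Y_k\mid U_{k-1},Z_k)\le h(Y_k|U_{k-1})-h(Y_k|U_k).
$$

Define $\tilde Q_k=\mathsf e(Y_k|U_{k-1})-\nu_k$ for $k\le J$, and $\tilde Q_{J+1}=0$. For $k<J$, we may regard $Y_k$ as $Y_{k+1}$ plus independent white Gaussian noise of variance $\nu_k-\nu_{k+1}$. The conditional entropy power inequality [14], [15] then states that

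$$
\mathsf e(Y_k|U_k)\ge\mathsf e(Y_{k+1}|U_k)+\nu_k-\nu_{k+1}=\nu_k+\tilde Q_{k+1}.
$$

For $k=J$, the bound $\mathsf e(Y_J|U_J)\ge\nu_J$ follows by conditioning on the input. Hence

$$
\nu_k+\tilde Q_k\ge2^{2(\rho_k(\mathbf d)-\epsilon_n)}(\nu_k+\tilde Q_{k+1}),\qquad k\in[J].
$$

The power constraint gives $\tilde Q_1\le P$. Comparing with (2), and noting that the rates are bounded, we obtain $P\ge\Phi(\rho_1(\mathbf d),\dots,\rho_J(\mathbf d))-o(1)$. Average over $\mathbf d$ and use the convexity of $\Phi$. ∎

Write $V_\ell=(L_{\ell+1},\dots,L_N)$, so that $V_0=\mathbf W$ and $V_N$ is empty.

**Lemma 3.** *Let $\mathcal D\subset[N]$ have $N-m$ elements, where $m\ge1$, and let $U$ be a random variable that determines the files indexed by $\mathcal D$. Put $T_\ell=\frac1m\sum_{i\notin\mathcal D}H(W_i|U,V_\ell)$. Then*

$$
T_\ell-T_{\ell-1}\ge\frac\ell mH(L_\ell|U,V_\ell), \tag{17}
$$

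$$
\frac1m\sum_{i\notin\mathcal D}H(W_i|U)\ge\sum_\ell\frac\ell mH(L_\ell|U,V_\ell)\ge\varphi_m\big(H(\mathbf W|U)\big). \tag{18}
$$

*Proof.* By the chain rule and further conditioning,

$$
H(W_i|U,V_\ell)\ge H(W_i\cap L_\ell|U,V_\ell)+H(W_i|U,V_{\ell-1}).
$$

Fix an order of the subfiles in $L_\ell$. The first term on the right is at least the sum, over the subfiles of $W_i\cap L_\ell$, of their entropies given $U$, $V_\ell$ and all earlier subfiles of $L_\ell$. A subfile whose index meets $\mathcal D$ contributes zero. Each other subfile is counted for exactly $\ell$ values of $i\notin\mathcal D$. Summing over $i$ proves (17). This is Shearer's argument.

Since $T_0=0$, summing (17) gives the first inequality in (18). The numbers $e_\ell=H(L_\ell|U,V_\ell)$ lie in $[0,\binom m\ell R_\ell]$ and add up to $H(\mathbf W|U)$. Therefore

$$
\sum_\ell\frac\ell me_\ell=\frac1m\sum_{j=0}^{m-1}\sum_{\ell>j}e_\ell\ge\varphi_m\big(H(\mathbf W|U)\big).\qquad∎
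$$

We now prove the theorem. Take $U=(W_{d_1},\dots,W_{d_{k-1}},Z_1,\dots,Z_k)$. Expanding $H(U)$ with the caches first gives $H(U)\le kM+\sum_{j<k}\rho_j(\mathbf d)$. Since $U$ is a function of $\mathbf W$,

$$
H(\mathbf W|U)\ge\Lambda-kM-\sum_{j<k}\rho_j(\mathbf d).
$$

Apply (18), average over $d_1,\dots,d_{k-1}$, and use Jensen's inequality. This yields

$$
\bar s_k\ge\bar s_{k-1}+\varphi_{N-k+1}(\Lambda-kM-\bar s_{k-1}). \tag{19}
$$

The right side is nondecreasing in $\bar s_{k-1}$, because $\varphi_{N-k+1}$ is 1-Lipschitz. The sequence $s_k$ satisfies (19) with equality, so induction gives $\bar s_k\ge s_k$ for every $k\in[J]$. Lemma 2 and (1) now give $P\ge P_{LB}(M)$.

Finally, $s_k$ is nondecreasing and $r_k$ is nonincreasing. By (9),

$$
s_k\ge\max_{0\le i\le k}\sum_{j\le i}(r_j-M)=\sum_{j\le k}[r_j-M]^+.
$$

Hence $P_{LB}(M)\ge P_0(M)$. ∎

## Appendix B: Proof of Theorem 3

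*Lower bound.* Given an uncoded placement, let $nx'_{k,\ell}$ be the average number of bits per subfile of $L_\ell$ that none of users $1,\dots,k$ stores. These numbers satisfy (13). Under uniformly random distinct demands, a given subfile of $L_\ell$ belongs to $W_{d_k}$ and to no earlier requested file with probability $\binom{N-k}{\ell-1}/\binom N\ell$. Thus $\bar\rho_k=\rho'_k$, and Lemma 2 gives $P^*_{\rm u}\ge P_{\rm u}$.

*Comparison with $P_{LB}$.* Take a minimizer of (13). Put $s'_k=\sum_{j\le k}\rho'_j$ and $u'_k=\sum_\ell\binom{N-k+1}\ell x'_{k,\ell}$. Then $u'_1\ge\Lambda-M$. Pascal's rule and $\binom{N-k+1}\ell\le(1-\frac{k-1}N)\binom N\ell$ give

$$
u'_k\ge u'_{k-1}-\rho'_{k-1}-\Big(1-\frac{k-1}N\Big)M,\qquad k\ge2.
$$

The last step in the proof of Lemma 3, with $e_\ell=\binom{N-k+1}\ell x'_{k,\ell}$, gives $\rho'_k\ge\varphi_{N-k+1}(u'_k)$. Therefore

$$
s'_k\ge s'_{k-1}+\varphi_{N-k+1}\Big(\Lambda-kM-s'_{k-1}+\frac{k(k-1)M}{2N}\Big).
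$$

The induction used for (19) shows that $s'_k\ge s_k$ for all $k$. If $M>0$ and $\kappa\ge2$, the inequality is strict at $k=\kappa$, because $\varphi_{N-\kappa+1}$ is strictly increasing on $[0,\infty)$. Then $s'_J\ge s'_\kappa>s_\kappa=s_J$, and so $P_{\rm u}>P_{LB}$.

*Achievability under (ii).* Let $\kappa_0$ be the largest $k\le J$ with $r_k>0$. Form the segments and messages of Section IV-B from the minimizer $x'$, using $\kappa_0$ layers. User $k\le\kappa_0$ stores segment $k$ of every subfile without coding, so it knows $B_k$.

Every later user copies the cache and the decoding procedure of user $\kappa_0$. This suffices: either $\kappa_0=J$, or $r_{\kappa_0+1}=0$ and any $\kappa_0$ files contain the whole library.

The extra rate is thus zero in the last layer and at most $M$ in the others. Also, (13) gives $r_k-kM\le\rho'_k\le r_k$. These are the facts used to derive (16) from (ii). Hence the first term attains the maximum in (11) at every layer, and every power above $\Phi(\rho'_1,\dots,\rho'_J)$ is achievable. ∎

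## Appendix C: Proof of Theorem 4

### A. Achievability

Given a point of $\mathcal P$, divide the subfiles of each sublibrary into six segments according to the weights of the modes. Cache them as the modes indicate, using type-1 parities in the last two. The cache rates are $M_1$ and $M_2$.

Message $C_1$ contains the segments of $W_{d_1}$ in the modes "not cached", "uncoded at user 2" and "parity at user 2". It also contains the segments of $W_{d_2}$ in the modes "uncoded at user 1" and "parity at user 1". Message $C_2$ contains the "not cached" segments of $W_{d_2}\setminus W_{d_1}$.

By the parity property, user 1 obtains its file from $(Z_1,C_1)$, and user 2 obtains its file from $(Z_2,C_1,C_2)$. The part of $C_1$ that user $i$ does not hold uncoded has rate $a_i$, and $C_2$ has rate at most $b$. Proposition 1 applies with $Q_2=\nu_2(2^{2b}-1)$ and with $Q_1$ equal to the maximum in (14).

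### B. Converse

Let $(D,D')$ be a uniformly random ordered pair of distinct file indices. Entropies below are averaged over its values. For any reliable sequence of codes, set

$$
M_i=H(Z_i),\qquad a_i=H(W_D|Z_i),\qquad b=H(W_{D'}|W_D,Z_1,Z_2).
$$

Lemma 2 gives $P\ge\Phi(a_1,b)-o(1)$. The code can also be used when both noise variances equal $\nu_2$, since user 1 can add noise itself. On that channel, Lemma 2 applies with the users in reverse order, and gives $P\ge\nu_2(2^{2(a_2+b)}-1)-o(1)$.

It remains to show that $(M_1,M_2,a_1,a_2,b)$ dominates a point of $\mathcal P$ coordinatewise. By the separating hyperplane theorem, it suffices to prove that, for all $\mu_1,\mu_2,\alpha_1,\alpha_2,\beta\ge0$,

$$
F\triangleq\sum_{i=1}^2(\mu_iM_i+\alpha_ia_i)+\beta b\ \ge\ \sum_\ell\Lambda_\ell\big[(\alpha_1+\alpha_2)p_\ell+\omega_\ell\big]. \tag{20}
$$

Here the bracket is the cost of the cheapest mode for $L_\ell$. That is, $\omega_\ell$ is the least of

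$$
\beta(1-p)q,\qquad \mu_i-p\alpha_i\ \ (i=1,2),\qquad \sum_i(\mu_i-p\alpha_i),\qquad (1-p)\mu_i\ \ (i=1,2). \tag{21}
$$

*Step 1: Constraints for each sublibrary.* Define

$$
z_{i,\ell}=I(Z_i;L_\ell|V_\ell),\qquad
g_{i,\ell}=I(Z_i;W_D|V_\ell)-I(Z_i;W_D|V_{\ell-1}),\qquad
w_\ell=H(L_\ell|V_\ell,W_D,Z_1,Z_2).
$$

Then $0\le z_{i,\ell}\le\Lambda_\ell$ and $0\le w_\ell\le(1-p_\ell)\Lambda_\ell$. We also have

$$
H(Z_i|V_\ell)=\sum_{j\le\ell}z_{i,j},\qquad H(W_D|Z_i,V_\ell)=\sum_{j\le\ell}(p_j\Lambda_j-g_{i,j}).
$$

At $\ell=N$, these two quantities are $M_i$ and $a_i$. Applying (17) with $U=Z_i$ and $\mathcal D=\emptyset$ gives $g_{i,\ell}\le p_\ell z_{i,\ell}$. Applying (18) with $U=(W_D,Z_1,Z_2)$ and $\mathcal D=\{D\}$ gives $b\ge\sum_\ell q_\ell w_\ell$.

Each partial sum $\sum_{j\le\ell}g_{i,j}$ is a mutual information, so it is nonnegative. The sequence

$$
\xi_\ell=w_\ell+\sum_i(z_{i,\ell}-g_{i,\ell})-(1-p_\ell)\Lambda_\ell
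$$

also has nonnegative partial sums, because

$$
\sum_{j\le\ell}\xi_j=\sum_iH(Z_i|V_\ell,W_D)-H(Z_1,Z_2|V_\ell,W_D)\ge0.
$$

*Step 2: Separating the sublibraries.* Let $t_1\ge\dots\ge t_N\ge0$. Summation by parts gives $\sum_\ell t_\ell\xi_\ell\ge0$ and $\sum_\ell[t_\ell-\alpha_i]^+g_{i,\ell}\ge0$. Subtract these sums from $F$. With the index $\ell$ suppressed,

$$
F\ge\sum_\ell\Big\{(\alpha_1+\alpha_2)p\Lambda_\ell+t(1-p)\Lambda_\ell+(\beta q-t)w+\sum_i\big((\mu_i-t)z_i-[\alpha_i-t]^+g_i\big)\Big\}.
$$

Use $g_i\le pz_i$, and minimize over the ranges of $w$ and $z_i$. This gives (20) with $\omega_\ell$ replaced by

$$
\omega'_\ell=(1-p)\min\{t,\beta q\}+\sum_i\min\big\{0,\ \mu_i-(1-p)t-p\max\{\alpha_i,t\}\big\}.
$$

*Step 3: Choice of $t_\ell$.* Put

$$
c_i=\mu_i-p\max\{\alpha_i,\mu_i\}=\min\{\mu_i-p\alpha_i,\ (1-p)\mu_i\}.
$$

Take $t_\ell=[\min\{c_1,c_2\}]^+/(1-p)$ for $\ell<N$, and $t_N=0$. This sequence is nonincreasing, since

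$$
\frac{c_i}{1-p}=\max\{\alpha_i,\mu_i\}-\frac{[\alpha_i-\mu_i]^+}{1-p}.
$$

If $t>0$, then $(1-p)t\le c_i$ and $t\le\mu_i$ for both $i$. The sum in $\omega'_\ell$ therefore vanishes, and $\omega'_\ell=\min\{c_1,c_2,\beta(1-p)q\}$. This is one of the values in (21).

If $t=0$, then $\omega'_\ell=\sum_i\min\{0,\mu_i-p\alpha_i\}$. When $\mu_i\le p\alpha_i$ for some $i$, this is one of the values in (21). Otherwise $\mu_i>p\alpha_i\ge0$ for both $i$, and $t=0$ forces $\ell=N$. Then $\omega'_\ell=0=\beta(1-p)q$, which is again in (21).

Thus $\omega'_\ell\ge\omega_\ell$ for every $\ell$, which proves (20). ∎
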